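# Contrastive learning without compactness: near-optimal Rademacher bounds for shallow GELU and ELU networks

Claude

*Autonomous unpublished manuscript*

Consistency proofs for contrastive learning with neural networks usually confine the weights to a compact set. Without that restriction, the available bound for smooth activations requires a sample size of order $W^2K^2$ for a network with $K$ units and $W$ parameters. We consider networks with one hidden layer, arbitrary real weights, and GELU, error function, Gaussian or ELU activations. For inputs with a finite mean and an anti-concentration property along lines, we show that the discriminators have Rademacher complexity $O(\sqrt{W\log(nW)/n})$ at sample size $n$. In the well-specified case, the squared Hellinger error of contrastive learning is then $O(W\log^2(nW)/n)$. In fixed dimension, we deduce that every estimator which fits the data asymptotically as well as the true discriminator is consistent, for all pairs of densities, provided that $K\log K=o(n)$. In dimension at least two, this condition is also necessary. The finite-sample bounds extend to radial basis networks and signed mixtures of Gaussian families.

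**KEYWORDS**

Consistency, contrastive learning, neural networks, Rademacher complexity, Turán inequalities

## 1 | INTRODUCTION

Let $p$ be an unknown density on $\mathbb R^m$ and let $q$ be a reference density. Contrastive learning estimates $p$ by training a classifier to tell the two apart, so that no normalising constant has to be computed (Gutmann and Hyvärinen, 2012; Hermans et al., 2020). The data are $n$ independent copies of a pair $(X,Y)$, where $Y$ is a fair coin, $X\sim p$ if $Y=1$, and $X\sim q$ if $Y=0$. We write $P$ for the law of $X$. For a discriminator $d:\mathbb R^m\to[0,1]$, let $\pi_d=d(X)^Y(1-d(X))^{1-Y}$, and let $\pi_{d,i}$ be its value at the $i$th observation. The risk and the empirical risk are

$$J[d]=-\mathbb E\log\pi_d,\qquad J_n[d]=-\frac1n\sum_{i=1}^n\log\pi_{d,i}.$$

The risk is minimised by $d^*=p/(p+q)$. We measure error by the squared Hellinger distance

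$$h^2[d]=\int\Big\{\big(\sqrt d-\sqrt{d^*}\big)^2+\big(\sqrt{1-d}-\sqrt{1-d^*}\big)^2\Big\}\,\mathrm dP,$$

and call an estimator $\hat d_n$ *consistent* if $\mathbb Eh^2[\hat d_n]\to0$. The density estimate $q\hat d_n/(1-\hat d_n)$ then converges to $p$ in $q$-measure.

Our model class $\mathcal D$ consists of the discriminators $\sigma(a(x;\theta))$, where $\sigma$ is the logistic function and

$$a(x;\theta)=c_0+w_0^\top x+\sum_{k=1}^Kc_k\,\rho(w_k^\top x+b_k).\tag{1}$$

The parameter $\theta$ ranges over all of $\mathbb R^W$, with $W=K(m+2)+m+1$. We say that $\rho$ is of *Gaussian type* if $\rho''(z)=R(z)e^{-z^2/2}$ for a nonzero polynomial $R$ of degree at most two. This covers the normal distribution function $\Phi$, the Gaussian $e^{-z^2/2}$, and the GELU $z\Phi(z)$ of Hendrycks and Gimpel (2016). We also treat the ELU, which equals $z$ for $z\ge0$ and $e^z-1$ for $z<0$.

Gutmann and Hyvärinen (2012) based consistency on the uniform convergence of $J_n$ to $J$. Christensen (n.d.) verified this condition for networks and mixtures with compact parameter spaces, using Rademacher complexity, and asked for bounds that avoid compactness. The consistency theorem of Riou-Durand and Chopin (2018) also assumes that the estimator stays in a compact set. For (1), uniform convergence is false: the constant network $a=t$ has $J_n-J=t(1/2-\bar Y)$, which is unbounded in $t$ unless $\bar Y=1/2$.

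Unconstrained models are well understood when they are linear (Telgarsky et al., 2015) or piecewise linear (Bartlett et al., 2019). Smooth activations are harder, because units with large coefficients can cancel to arbitrarily high precision. The best general bound we know of is the Vapnik–Chervonenkis (VC) bound $O(W^2K^2)$ of Karpinski and Macintyre (1997); see also the survey table in D'Inverno et al. (2024). In fixed dimension it gives consistency when $K^4=o(n)$. Bartlett and Williamson (1996) obtained nearly linear bounds for sigmoid and radial basis networks, but only for inputs on a bounded integer grid. Arguments from o-minimality apply very widely, but leave a constant that depends on the architecture (Usvyatsov, 2019; Kratsios et al., 2026).

We obtain a nearly linear bound by exploiting the dependence of Rademacher complexity on the input distribution.

**Definition** For $\kappa\ge2$, the law $P$ is *$\kappa$-regular* if $\mathbb E\|X\|_2\le\kappa$ and the following holds in every direction. If a Borel set $E$ meets each line in that direction in a set of length at most $\eta$, then $P(E)\le\kappa\eta$.

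For example, if $X$ is any integrable random vector plus independent $N(0,\varsigma^2I)$ noise, we may take $\kappa=\max\{2,\mathbb E\|X\|_2,1/\varsigma\}$. Every bounded density with bounded support is regular for some $\kappa$. Throughout, $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 1** *Let $\rho$ be of Gaussian type or the ELU, let $P$ be $\kappa$-regular, and let $n\ge2$. Then*

$$\mathbb E\operatorname{Rad}(\mathcal D\circ X)\le C\sqrt{\frac{W\log(\kappa nW)}n}.$$

*Moreover, every estimator $\hat d_n$ with values in $\mathcal D$ satisfies*

$$\mathbb Eh^2[\hat d_n]\le2\big(\mathbb EJ_n[\hat d_n]-J[d^*]\big)+C\,\frac{W\log^2(\kappa nW)}n.$$

If $\hat d_n$ minimises $J_n$ to within a tolerance $\eta_n$, the bracket is at most $\inf_{\mathcal D}J-J[d^*]+\eta_n$. For consistency alone, regularity can be dropped. Say that a sequence of estimators *fits* if $\limsup_n\mathbb EJ_n[\hat d_n]\le J[d^*]$.

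**Theorem 2** *Fix $m$ and an activation as in Theorem 1, and consider networks of width $K_n$.*

1. *If $K_n\log K_n=o(n)$, then for all densities $p$ and $q$, every fitting sequence is consistent.*
2. *If $K_n\to\infty$, then for all densities $p$ and $q$, every sequence that minimises $J_n$ to within a tolerance $\eta_n\to0$ fits.*
3. *If $m\ge2$ and $K_n\log K_n\ne o(n)$, then for $p=q$ uniform on $[0,1]^m$, some fitting sequence is inconsistent.*

In Section 2, we show that covering numbers under $P$ control the error, with the Karpinski–Macintyre bound entering only through a logarithm. Section 3 bounds these covering numbers for activations of Gaussian type and proves the two theorems. Section 4 treats the ELU and mixtures of exponential families. Section 5 discusses the limits of the method.

## 2 | RADEMACHER COMPLEXITY AND CONSISTENCY

In this section, $\mathcal D$ is any class of discriminators. We assume that suprema over it are measurable. This holds in our applications, where $d$ is continuous in a finite-dimensional parameter.

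**Definition** With $\Omega_1,\dots,\Omega_n$ independent uniform signs,

$$\operatorname{Rad}(\mathcal D\circ X)=\mathbb E_\Omega\sup_{d\in\mathcal D}\frac1n\sum_{i=1}^n\Omega_i\,d(X_i).$$

We use two conditions, in which $V\ge1$ is an integer, $A\ge2$ and $B\ge16$.

- **(C1)** For $0<\varepsilon\le1/2$, the class has an $\varepsilon$-net in $L^1(P)$ with at most $(A/\varepsilon)^V$ elements.
- **(C2)** For any $N$ pairs $(x_i,u_i)$, the numbers $d(x_i)-u_i$ have at most $BN^V$ sign vectors as $d$ ranges over $\mathcal D$.

The first condition says nothing about values at the sample points. The second supplies the missing control, even when $B$ is enormous.

**Lemma 3** *Assume (C1) and (C2), and let $n\ge2$. There are a set $\mathcal N\subseteq\mathcal D$ with $\log|\mathcal N|\le16V\log(An)$ and an integer $r\le CV\log\log B$ such that the following holds with probability at least $1-n^{-2}$. For every $d\in\mathcal D$, some $g\in\mathcal N$ satisfies $\|d-g\|_{L^1(P)}\le n^{-2}$, and $|d(X_i)-g(X_i)|\le n^{-2}$ for all but $r$ indices $i$.*

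**Proof** Let $\varepsilon_j=(An)^{-2^{j+3}}$ for $j\ge0$, and choose $\varepsilon_j$-nets $\mathcal N_j$ with $|\mathcal N_j|\le\varepsilon_j^{-2V}$. Note that $\varepsilon_{j+1}=\varepsilon_j^2$ and $2n\varepsilon_j^{1/2}\le\varepsilon_j^{1/4}$. Let $j_*$ be the first index with $\varepsilon_{j_*}\le1/B$, and put $s=28V$.

For $j<j_*$, consider the sets $\{|g-g'|>\varepsilon_j^{1/2}\}$, where $g\in\mathcal N_j$ and $g'\in\mathcal N_{j+1}$ are within $2\varepsilon_j$ of each other. There are at most $\varepsilon_j^{-6V}$ such sets, each of probability at most $2\varepsilon_j^{1/2}$. The probability that one of them contains $s$ sample points is at most

$$\varepsilon_j^{-6V}\big(2n\varepsilon_j^{1/2}\big)^s\le\varepsilon_j.$$

At the last scale $\varepsilon=\varepsilon_{j_*}$, consider the sets $\{|d-g|>\varepsilon^{1/2}\}$, where $g\in\mathcal N_{j_*}$ and $d\in\mathcal D$ is within $\varepsilon$ of $g$. Each has probability at most $\varepsilon^{1/2}$. We use the double sampling argument of Haussler and Welzl (1987), with $N=\lfloor\varepsilon^{-1/2}/2\rfloor$ additional observations. Any one of the sets misses all of these with probability at least $1/2$.

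By (C2), the sets have at most $\varepsilon^{-2V}B(2n+2N)^V\le\varepsilon^{-4V}$ traces on the pooled sample. Under a random permutation, a trace with at least $s$ points falls entirely among the first $n$ positions with probability at most $(n/(n+N))^s\le\varepsilon^{s/4}$. Hence some set contains $s$ original observations with probability at most $2\varepsilon^{3V}$.

The total failure probability is at most $2\sum_j\varepsilon_j\le n^{-2}$. On the complementary event, join $d$ to $\mathcal N=\mathcal N_0$ through its nearest points in the successive nets. Outside $r=s(j_*+1)$ observations, the increments sum to at most $\sum_j\varepsilon_j^{1/2}\le n^{-2}$. ∎

We shall use the elementary inequality

$$\mathbb E\sqrt{(\pi_d+\delta)/\pi_{d^*}}\le1-\tfrac12h^2[d]+\sqrt{2\delta}\qquad(\delta\ge0),\tag{2}$$

which follows by summing over the two labels. The next proof adapts the likelihood ratio argument of Barron and Cover (1991) to allow exceptional observations.

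**Proposition 4** *Assume (C1) and (C2), and let $n\ge2$. Then*

$$\mathbb E\operatorname{Rad}(\mathcal D\circ X)\le C\sqrt{\frac{V\log(An)}n}+\frac{CV\log\log B}n,$$

*and every estimator with values in $\mathcal D$ satisfies*

$$\mathbb Eh^2[\hat d_n]\le2\big(\mathbb EJ_n[\hat d_n]-J[d^*]\big)+\frac{CV\log(An)\log\log B}n.$$

**Proof** Lemma 3 and the maximal inequality for finite classes bound the first expectation by $\sqrt{2\log|\mathcal N|/n}+r/n+2n^{-2}$.

For the second claim, sum over $g\in\mathcal N$ and index sets $S$ with $|S|\le r$ to form

$$\Xi=\sum_{g,S}e^{(n-|S|)h^2[g]/2}\prod_{i\notin S}\sqrt{\frac{\pi_{g,i}+n^{-2}}{\pi_{d^*,i}}}\ \prod_{i\in S}\frac1{\sqrt{\pi_{d^*,i}}}.$$

By (2) and $\mathbb E\pi_{d^*}^{-1/2}\le\sqrt2$, each term has mean at most $e^{\sqrt2}2^{r/2}$. Jensen's inequality gives $\mathbb E\log(1+\Xi)\le C(\log|\mathcal N|+r\log n)$.

On the event of Lemma 3, take any $d$ with its approximant $g$ and exceptional set $S$. Since $\pi_{d,i}\le1$ on $S$,

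$$\tfrac n2\big(J_n[d^*]-J_n[d]\big)+\tfrac{n-r}2h^2[g]\le\log\Xi.$$

Also $h^2[g]\le2$ and $h^2[d]\le2h^2[g]+4n^{-2}$. Therefore

$$h^2[d]-2\big(J_n[d]-J_n[d^*]\big)\le\frac4n\big\{\log(1+\Xi)+r+1\big\}.$$

Off that event, the left side is at most $2+2J_n[d^*]$, whose second moment is bounded by an absolute constant. By Cauchy–Schwarz, this contributes at most $C/n$ to the expectation. ∎

**Proposition 5** *If $\mathbb E\operatorname{Rad}(\mathcal D_n\circ X)\to0$, then every fitting sequence $\hat d_n\in\mathcal D_n$ is consistent.*

**Proof** Let $J^M$ be the risk with the loss truncated at $M$. The truncated loss is $e^M$-Lipschitz in $d$. Symmetrisation and contraction (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give

$$\mathbb EJ^M[\hat d_n]\le\mathbb EJ_n[\hat d_n]+2e^M\,\mathbb E\operatorname{Rad}(\mathcal D_n\circ X).$$

By $-\log u\ge2-2\sqrt u$ and (2), we have $J^M[d]-J[d^*]\ge h^2[d]-3e^{-M/2}$. Let $n\to\infty$ and then $M\to\infty$. ∎

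To verify (C1) and (C2), we need two classical counting results. A *Pfaffian chain* is a sequence of analytic functions of $\theta$ in which every partial derivative of a member is a polynomial in $\theta$, that member and its predecessors. A *Pfaffian function* is a polynomial in $\theta$ and such a chain.

**Lemma 6** *(a) Any $N$ polynomials of degree at most $D$ on $\mathbb R^V$ have at most $(CND)^V$ sign vectors.*

*(b) Any $N$ Pfaffian functions on $\mathbb R^W$, each with a chain of length at most $L\ge1$ and with all degrees bounded by an absolute constant, have at most $e^{CW^2L^2}N^W$ sign vectors.*

**Proof** For (a), see Warren (1968) and Goldberg and Jerrum (1995). Part (b) combines the bound of Khovanskii (1991) with the counting argument of Karpinski and Macintyre (1997). See also Anthony and Bartlett (1999, Chapters 7 and 8). ∎

Part (b) will give (C2). For (C1), it is enough to predict the level sets at most inputs, using rules to which part (a) applies. Write $\mathcal T_\varepsilon=\{s\in\varepsilon\mathbb Z:|s|\le1/\varepsilon\}$.

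**Lemma 7** *Suppose that for each $0<\varepsilon\le1/2$ there is a family of rules $\chi:\mathbb R^m\times\mathcal T_\varepsilon\to\{0,1\}$ with two properties.*

1. *On any $N$ arguments, the family produces at most $(AN/\varepsilon)^V$ patterns.*
2. *For each $d\in\mathcal D$, some rule satisfies $P\big(\chi(X,s)\ne1\{d(X)>\sigma(s)\}\big)\le\varepsilon$ for all $s\in\mathcal T_\varepsilon$.*

*Then (C1) holds with $AV$ and $CV$ in place of $A$ and $V$.*

**Proof** The levels $\sigma(s)$ cut $[0,1]$ into intervals of length at most $\varepsilon$. So $d$ is uniformly within $\varepsilon$ of a fixed combination of the indicators $1\{d>\sigma(s)\}$, with nonnegative weights of sum at most one. Replacing the indicators by $\chi$ gives a function $\tilde d$ within $2\varepsilon$ of $d$ in $L^1(P)$.

Take $M\ge2$ discriminators at mutual distances greater than $5\varepsilon$. Any two of their functions $\tilde d$ differ with probability greater than $\varepsilon$. By a union bound, some $\lceil2\varepsilon^{-1}\log M\rceil$ points distinguish all pairs. Thus $M\le(CA\varepsilon^{-4}\log M)^V$, and so $\log M\le CV\log(AV/\varepsilon)$. A maximal separated set is a net. ∎

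## 3 | NEURAL NETWORKS

Approximating each unit separately cannot work, since the network may be far smaller than any of its terms. Instead, we group the units by their local rate of growth. At most inputs, one group dominates the others, and a Taylor polynomial determines its sign and approximate size. The required estimates are one-dimensional, and none of them depends on the coefficients $c_k$.

**Definition** A *Gaussian sum* is a function $g(t)=\sum_{k=1}^KR_k(t)e^{Q_k(t)}$, where the $R_k$ and $Q_k$ are real polynomials of degrees at most three and two, respectively. Its *rates* are the affine functions $Q_k'$. A function is *admissible* if it or its second derivative is a Gaussian sum. In the second case, we add $0$ to the list of rates.

We begin with a classical Wronskian factorisation (Pólya, 1922; Voorhoeve and van der Poorten, 1975).

**Lemma 8** *Let $g$ be admissible. There are a set $\mathcal Z\subset\mathbb C$ of at most $3K^3$ points and real rational functions $u_1,\dots,u_N$, with $N\le K+2$, such that the recursion*

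$$g_0=g,\qquad g_j=g_{j-1}'-u_jg_{j-1}\tag{3}$$

*ends in $g_N=0$. Each $u_j(t)$ differs from one fixed rate by at most $6K^2/\operatorname{dist}(t,\mathcal Z)$. If $g\not\equiv0$, then $g$ has at most $CK^4$ real zeros.*

**Proof** For a Gaussian sum, choose a basis $f_1,\dots,f_N$ of the span of its terms from among those terms. The Wronskian of $f_1,\dots,f_j$ is $S_je^{Q_1+\dots+Q_j}$, where $S_j$ is a nonzero polynomial of degree at most $3j^2$. Put $S_0=1$ and

$$u_j=Q_j'+S_j'/S_j-S_{j-1}'/S_{j-1}.$$

By induction, $g\mapsto g_j$ is the monic differential operator of order $j$ that annihilates $f_1,\dots,f_j$. Indeed, the preceding operator sends $f_j$ to the ratio of consecutive Wronskians, whose logarithmic derivative is $u_j$. Let $\mathcal Z$ consist of the roots of all the $S_j$. If instead $g''$ is a Gaussian sum, begin with $u_1=u_2=0$.

By Rolle's theorem and (3), a nonzero $g$ has at most $N-1$ zeros on each real interval that avoids $\mathcal Z$. ∎

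The next two lemmas are analogues of Turán's inequalities for exponential sums (see Nazarov, 1994), with variable rates. In the first, it is essential that the bound for $j=0$ does not involve the size of the rates.

**Lemma 9** *In the setting of Lemma 8, let $I$ be an interval of length $\eta\le1$ at distance at least $\eta$ from $\mathcal Z$. Let $\psi$ be a real polynomial of degree at most two such that no rate exceeds $\psi'$ on the concentric interval $3I$. Let $\Delta$ be the largest difference between $\psi'$ and a rate on $I$. If $E\subseteq I$ has measure at least $\beta>0$, then for $t\in I$ with $t\ge\sup E$,*

$$|g_j(t)|e^{-\psi(t)}\le(2/\beta)^{CK^2}(1+\Delta)^j\sup_E|g|e^{-\psi}.$$

**Proof** Put $L=6K^2/\eta$ and multiply every $g_j$ by $e^{-\psi(t)-(2L+1)t}$. This subtracts $\psi'+2L+1$ from every $u_j$, and we keep the same notation for the new functions. An affine function that is nonnegative on $3I$ varies by a factor of at most two on $I$. Hence there are constants $1\le U_j\le\Delta+3L+1$ with $-3U_j\le u_j\le-U_j$ on $I$.

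Choose $2^N$ points $t_1<t_2<\cdots$ of $E$ with spacing at least $\delta=\beta2^{-N-1}$, and let $\mu=\max_i|g(t_i)|$. We show by induction on $N$ that

$$|g_j(t)|\le(9/\delta)^N\,U_1\cdots U_j\,\mu\qquad(t\in I,\ t\ge t_{2^N}).\tag{4}$$

For $N=0$ we have $g=0$. Otherwise, we use

$$g(t)=g(s)e^{\int_s^tu_1}+\int_s^te^{\int_y^tu_1}g_1(y)\,\mathrm dy.\tag{5}$$

For $(s,t)=(t_{2i-1},t_{2i})$, the kernel in (5) is positive and has integral at least $\delta/(4U_1)$. So some $\xi_i\in[t_{2i-1},t_{2i}]$ has $|g_1(\xi_i)|\le8U_1\mu/\delta$. These $2^{N-1}$ points again have spacing at least $\delta$, and the induction hypothesis for $g_1$ gives (4) for $j\ge1$. Taking $s=t_{2^N}$ in (5) then gives

$$|g(t)|\le\mu+(8/\delta)(9/\delta)^{N-1}\mu,$$

which proves (4) for $j=0$. Finally, $e^{(2L+1)t}$ varies by a factor of at most $e^{13K^2}$ on $I$. ∎

**Lemma 10** *Let $g$ and $\tilde g$ be admissible, let $0<\beta<1$, and let $\Lambda,T\ge1$.*

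*(a) Suppose that the rates of $g$ have modulus at most $\Lambda$ on the complex disc $|\zeta|\le5$. Then, for $t\in[-1,1]$ outside a set of measure at most $\beta$,*

$$\sup_{|\zeta|\le3}|g(\zeta)|\le\exp\{(2K\Lambda/\beta)^C\}\,|g(t)|.$$

*(b) Suppose that, on an interval $I_0\subseteq[-1,1]$, every rate of $\tilde g$ exceeds every rate of $g$ by at least $\Gamma\ge T(2K/\beta)^C$. Then the set of $t\in I_0$ with $g(t)\ne0$ and $e^{-T}\le|\tilde g(t)/g(t)|\le e^T$ has measure at most $\beta$.*

*(c) If $g$ is a Gaussian sum whose rates are nonpositive on $[0,2]$, then*

$$\sup_{[1,2]}|g|\le\exp\{(2K)^C\}\sup_{[0,1]}|g|.$$

**Proof** For (a) and (b), suppose that the exceptional set has measure greater than $\beta$. Tile $[-1,1]$ by intervals of equal length $\eta$, where $\eta$ is a small constant multiple of $\beta/K^3$. Discard the tiles within $\eta$ of the set $\mathcal Z$ of either function. In (b), also discard those within $\eta$ of an endpoint of $I_0$ or of a crossing of two distinct rates of $g$. The discarded tiles have total length at most $\beta/2$. Some remaining tile $I$ therefore meets the exceptional set in a set $E$ of measure at least $\beta'=\beta\eta/4$.

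(a) Lemma 9 with $\psi(t)=\Lambda t$ bounds all the $g_j$ at the right endpoint of $I$ in terms of $\sup_E|g|$. By the pigeonhole principle, some ray from this endpoint, and some circle about the origin with radius in $[3,4]$, stay at distance at least $c\eta/K^3$ from $\mathcal Z$. Follow the ray to the circle and then go around the circle. Along this path, the linear system (3) has coefficients bounded by $(2K\Lambda/\beta)^C$. Grönwall's inequality and the maximum principle give

$$\sup_{|\zeta|\le3}|g|\le\exp\{(2K\Lambda/\beta)^C\}\sup_E|g|.$$

This contradicts the definition of $E$ if the constant in the statement is large enough.

(b) The largest rate of $g$ on $3I$ is a single affine function $\psi'$. Split $E$ from left to right into parts $E_1,E_2,E_3$ of equal measure. Put $\mu_i=\sup_{E_i}|g|e^{-\psi}>0$ and $\Theta=(6/\beta')^{CK^2}$. Lemma 9 gives $\mu_3\le\Theta\mu_1$.

Now apply Lemma 9 to $\tilde g$ and $\psi(t)+\Gamma t$, with the direction of $t$ reversed. The sets $E_1$ and $E_3$ are at least $\beta'/3$ apart, and the two functions are comparable on $E$. Hence

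$$\mu_1\le\Theta e^{2T-\Gamma\beta'/3}\mu_3\le\Theta^2e^{2T-\Gamma\beta'/3}\mu_1,$$

which is impossible for the stated $\Gamma$.

(c) Let $\Gamma$ be a large absolute power of $2K$. At each $t$, sort the rates and cut the list at every gap of size at least $\Gamma$. The resulting ordered groups are constant on some interval $I_0\subseteq[0,1]$ of length at least $c/K^2$. Let $f_r$ be the sum of the terms in group $r$, and let $Q_r$ be one of its exponents. The rates of $f_re^{-Q_r}$ are affine and bounded by $K\Gamma$ on $I_0$, so they are bounded by $CK^3\Gamma$ on $|\zeta|\le5$.

Apply (a) to each $f_re^{-Q_r}$ and (b) to each pair of groups, with $\beta=|I_0|/(2K^2)$ and $T=\log(4K)$. Some $t_0\in I_0$ avoids all the exceptional sets. There, $|f_r(t_0)|\le2|g(t_0)|$ for every $r$. Since $Q_r$ is nonincreasing on $[0,2]$, part (a) gives $|f_r(t)|\le\exp\{(2K)^C\}|f_r(t_0)|$ on $[1,2]$. Sum over $r$. ∎

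To compare groups, we need the logarithms of exponentially many possible sums. The next lemma shows that a few reference values suffice.

**Lemma 11** *Let $f_1,\dots,f_N$ lie in a normed space and let $S\ge1$. There is a set of at most $N$ positive numbers with the following property. Every nonzero $f=\sum_in_if_i$, with integers $|n_i|\le S$, satisfies $\nu\le\|f\|\le(NS)^{N+1}\nu$ for some $\nu$ in the set.*

**Proof** List the nonzero coefficient vectors in increasing order of $\|f\|$. Keep each one that is linearly independent of those already kept. Every vector is then a combination of kept vectors that do not come after it. By Cramer's rule, the coefficients have modulus at most $N!\,S^N$. Take for $\nu$ the norm belonging to the last kept vector that does not come after the given one. ∎

**Proposition 12** *If $\rho$ is of Gaussian type and $P$ is $\kappa$-regular, then the class (1) satisfies (C1) and (C2) with $V\le CW$, $A=\kappa W$ and $\log B\le CW^4$.*

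**Proof** The functions $e^{-z^2/2},\rho',\rho$ form a Pfaffian chain, so Lemma 6(b) gives (C2). For (C1), we construct the rules required by Lemma 7.

Fix $\varepsilon$ and put $Z=\kappa W/\varepsilon$. Choose

$$Z\ll\beta^{-1}\ll\eta^{-1}\ll\Gamma\ll\Lambda\ll M,$$

where each quantity is a sufficiently large absolute power of the previous one and $M$ is rounded up to an integer. Thus $M\le Z^C$.

The class is invariant under rescaling of $x$. We may therefore assume that $\|X\|_2\le1$ with probability at least $1-\varepsilon/2$, and that the condition on lines holds with $Z^2$ in place of $\kappa$. Fix $\theta$ and $s\in\mathcal T_\varepsilon$. Below we discard a bounded number of sets in each of $m+1$ directions. Each meets every line in its direction in length at most $CK^4\beta$. Together with the set excluded in Step 1, they have probability at most $\varepsilon/2$. We call the remaining points of the unit ball *typical*.

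*Step 1: grouping the units.* Write $z_k=w_k^\top x+b_k$, $Q_k=-z_k^2/2$ and $Q_0=0$. On the cube $\mathcal K=[-1,1]^m$, let $\|Q\|=\max_{\mathcal K}\|\nabla Q\|_2$. For a unit vector $v$, put $\lambda_k=\partial_vQ_k$. A random choice of $v$ and a union bound show that we can arrange

$$\max_{\mathcal K}|\lambda_k-\lambda_l|\ge cK^{-2}m^{-1/2}\|Q_k-Q_l\|\qquad(0\le k,l\le K).$$

An affine function with maximum modulus one on $\mathcal K$ either has modulus at least $1/2$ throughout $\mathcal K$, or has gradient of norm at least $1/(4\sqrt m)$. By regularity, outside a set of probability at most $Z^C\eta$ we therefore have

$$|\lambda_k(x)-\lambda_l(x)|\ge\eta\|Q_k-Q_l\|\qquad(0\le k,l\le K).\tag{6}$$

At each $x$, sort $\lambda_0(x),\dots,\lambda_K(x)$ and cut the list at every gap of size at least $\Gamma$. Call the resulting sets of indices *runs*. A run and its members are *slow* if some member has $|\lambda_k|\le\Lambda$, and *fast* otherwise.

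The *type* of $x$ is the vector of signs of the affine functions $z_k$, $\lambda_k-\lambda_l$, $\lambda_k-\lambda_l-\Gamma$ and $\lambda_k\pm\Lambda$. It determines the runs. Every line splits into at most $CK^2$ intervals of constant type.

Independently of $x$, link the units $k,l\ge1$ if $\|Q_k-Q_l\|\le\Gamma/\eta$, and call the connected components *clusters*. Choose a representative $j$ in each cluster, so that its members satisfy $\|Q_k-Q_j\|\le\Gamma_1:=K\Gamma/\eta$. We only consider types that occur at a point of $\mathcal K$ satisfying (6). For these types, every fast run lies inside a cluster, and every slow unit has $\|Q_k\|\le2\Lambda/\eta$.

Define the tails $\tau_\pm(z)=\int_0^\infty t\rho''(z\pm t)\,\mathrm dt$. The functions $\ell_\pm=\rho-\tau_\pm$ are affine. Given a type, we choose each sign to be that of $z_k$ and write $a-s=H_0+\sum_{r\text{ fast}}F_r$, where

$$H_0=c_0+w_0^\top x-s+\sum_{k\ge1\text{ slow}}c_k\rho(z_k)+\sum_{k\text{ fast}}c_k\ell_\pm(z_k),\qquad F_r=\sum_{k\in r}c_k\tau_\pm(z_k).$$

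For a fast run $r$ in the cluster with representative $j$, we have $\|Q_j\|\ge\Lambda-\Gamma_1>0$. Put

$$G_r=\|Q_j\|^{-2}\partial_v^2F_r=e^{Q_j}H_r,\qquad H_r=\|Q_j\|^{-2}\sum_{k\in r}c_k(w_k^\top v)^2R(z_k)e^{Q_k-Q_j},$$

and let $G_0=H_0$. Once the type is fixed, we regard these formulas as functions on all of $\mathbb R^m$.

*Step 2: Taylor polynomials have small relative error.* Let $H$ be $H_0$ or one of the $H_r$. Let $\|H\|_\infty$ be its maximum modulus on $\mathcal K$, and let $\tilde H$ be its Taylor polynomial of degree $M$ at the origin. We claim that at a typical $x$, the functions belonging to its type satisfy

$$|H(x)|\ge e^{-M/4}\|H\|_\infty,\qquad|H(x)-\tilde H(x)|\le\tfrac12|H(x)|.\tag{7}$$

On any segment in $\mathcal K$, parametrised by $[-1,1]$, the function $H$ is admissible. Its rates are bounded by $\Lambda^2$ on $|\zeta|\le5$.

Let $H^{(i)}(x)$ be the maximum of $|H|$ when the first $i$ coordinates range over $[-1,1]$ and the others are held fixed. On a line in the $i$th coordinate direction, $H^{(i)}$ is constant. Apply Lemma 10(a) on the parallel line through a maximiser. This gives $H^{(i-1)}\ge\exp(-\Lambda^C)H^{(i)}$ outside a set of length $\beta$. Discard these sets for all the types and runs that occur on the line. Multiplying the inequalities for $i=1,\dots,m$ proves the first part of (7).

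Next, Lemma 10(a) applied to $t\mapsto H(tx)$ bounds this function by $e^{M/4}\|H\|_\infty$ on $|t|\le3$. Cauchy's estimates give $|H(x)-\tilde H(x)|\le3^{-M}e^{M/4}\|H\|_\infty$, and the second part of (7) follows.

*Step 3: a fast run behaves like its second derivative.* We claim that at a typical $x$, either $F_r(x)=G_r(x)=0$ or

$$c\le F_r(x)/G_r(x)\le C\eta^{-2}.\tag{8}$$

The rates in $r$ have a common sign at $x$. Reversing $v$ if necessary, assume that they are negative. Then $Q_j(x+tv)=Q_j(x)-\lambda t-\alpha t^2$, where $\lambda\ge\Lambda/2$. By (6), $\eta\|Q_j\|\le\lambda\le\|Q_j\|$, and hence $0\le\alpha\le\|Q_j\|\le\lambda^2$. For $k\in r$, the number $w_k^\top v$ has the sign of $z_k(x)$, so

$$F_r(x)=\|Q_j\|^2e^{Q_j(x)}\int_0^\infty te^{-\lambda t-\alpha t^2}H_r(x+tv)\,\mathrm dt.\tag{9}$$

If $H_r$ vanishes on this line, the claim holds. Otherwise, parametrise the line as $y+tv$ with $y\perp v$. The rates of $H_r$ are at most $6\Gamma_1$ on $|t|\le5$. Let $\mu$ be the supremum of $|H_r|$ on $|t|\le3$. By Lemma 10(a), after discarding length $\beta$ we have $\mu\le e^{M_0}|H_r(x)|$, where $M_0=\Gamma^C$.

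By Lemma 8 applied to $H_r$ and its derivative, the function $\log\max\{|H_r|,e^{-M_0-1}\mu\}$ has total variation at most $CK^4M_0$ on $[-2,2]$. Put $\delta=c\beta/(K^4M_0)$. By Markov's inequality, after discarding a further length $\beta$, its variation between $x$ and $x+\delta v$ is at most $1/2$. Thus $H_r(x+tv)/H_r(x)\in[e^{-1/2},e^{1/2}]$ for $0\le t\le\delta$. Since $\lambda\delta\ge1$ and $\alpha\le\lambda^2$, the part of the integral in (9) over $[0,\delta]$ equals $H_r(x)/\lambda^2$ times a factor in $[c,C]$.

For $t\ge0$ and $k\in r$, concavity gives $\lambda_k(x+tv)\le-\lambda+\Gamma_1\le-\lambda/2$. The Gaussian sum $e^{-\lambda t/2-\alpha t^2}H_r(x+tv)$ therefore has nonpositive rates on $[0,\infty)$. Iterating Lemma 10(c) bounds it by $\exp\{M_0+(2K)^Ct\}|H_r(x)|$. The rest of the integral in (9) is consequently at most

$$e^{M_0}|H_r(x)|\int_\delta^\infty te^{-\lambda t/4}\,\mathrm dt\le64\,e^{M_0-\lambda\delta/8}\,|H_r(x)|/\lambda^2.$$

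Neither $M_0$ nor $\delta$ depends on $\Lambda$, so our choice of $\Lambda$ makes this less than half of the first part. This proves (8).

*Step 4: one group decides the sign.* Consider an interval of constant type on a line parallel to $v$. For any two of the functions $G_0$ and $G_r$, all the rates of one exceed all the rates of the other by at least $\Gamma$. Apply Lemma 10(b) with $e^T=\eta^{-3}$ and discard the exceptional sets.

At a typical $x$, either all these functions vanish, or one of them exceeds each of the others in modulus by a factor of at least $\eta^{-3}$. By (8), $a(x)-s$ is zero in the first case and has the sign of the dominant function in the second.

*Step 5: the rule.* Apply Lemma 11, with the norm $\|\cdot\|_\infty$, to the summands of the $H_r$ in each cluster. Apply it also, with $S=\varepsilon^{-2}$, to the list consisting of the constant $\varepsilon$, the function $c_0+w_0^\top x$, and all the $c_k\rho(z_k)$ and $c_k\ell_\pm(z_k)$. This yields at most $4K+2$ reference values $\nu$, which depend on neither $x$ nor $s$. By (7), every nonzero $\tilde H(x)$ at a typical point satisfies

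$$2^i\nu\le|\tilde H(x)|<2^{i+1}\nu\tag{10}$$

for some reference value $\nu$ and some integer $|i|\le M$.

The rule has three rounds.

1. Find the type of $x$.
2. For $\tilde H_0$ and each $\tilde H_r$, find its sign at $x$ and the first pair $(\nu,i)$ satisfying (10), if there is one.
3. Compare the resulting scores $Q_j(x)+\log\nu+i\log2$, with $j=0$ for the slow group. Output 1 if the group with the highest score has positive sign.

The rule outputs 0 in all other cases, including when a step is undefined. At a typical point, each score is within $\log4$ of the corresponding $\log|G_r(x)|$. By Step 4, the output is then $1\{a(x)>s\}$.

It remains to count patterns. There are at most $K^K$ assignments of representatives to units. Given one, treat the following as independent real parameters:

- $\theta$ and $v$;
- the numbers $c_k\rho(b_k)$, $c_k\rho'(b_k)$ and $c_ke^{-b_k^2/2}$;
- the numbers $\|Q_j\|^{-2}c_k(w_k^\top v)^2e^{Q_k(0)-Q_j(0)}$, where defined;
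- the reference values and their logarithms.

There are at most $CW$ of them. Every Taylor coefficient above is a polynomial of degree at most $CM$ in these parameters. Given the answers from earlier rounds, each round therefore tests at most $CK^2M$ polynomials of that degree for each argument $(x,s)$. Three applications of Lemma 6(a) bound the number of patterns on $N$ arguments by

$$K^K(CNK^2M^2)^{CW}\le(ZN)^{CW}.$$

Lemma 7 now gives (C1). ∎

**Proof of Theorem 1** Combine Proposition 4 with Proposition 12, or with Proposition 13 below for the ELU. Here $\log\log B\le C\log W$. The term $W\log W/n$ in the Rademacher bound is absorbed by the square root, because the complexity is at most one. ∎

**Proof of Theorem 2** *Part 1.* For any $\gamma\in(0,1)$, write $P=(1-\gamma)P_0+\gamma P_1$, where $P_0$ has a bounded density and bounded support. Then $P_0$ is $\kappa$-regular for some $\kappa$. Conditioning on which observations come from $P_0$ and applying Theorem 1 gives

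$$\mathbb E\operatorname{Rad}(\mathcal D\circ X)\le\gamma+C\sqrt{W\log(\kappa nW)/n}.$$

The last term tends to zero when $K_n\log K_n=o(n)$. Since $\gamma$ is arbitrary, Proposition 5 applies.

*Part 2.* It suffices to show that $\inf_{\mathcal D}J\to J[d^*]$. Clipping the logit of $d^*$ at $\pm M$ changes the risk by $o(1)$ as $M\to\infty$. The function $\rho(z+1)-\rho(z)$ is bounded and nonconstant, so networks built from it are dense in $L^1(P)$ (Hornik, 1991, Theorem 1). The loss is 1-Lipschitz in the logit, and the claim follows.

*Part 3.* For any open slab, some sequence of networks with four units tends to $+\infty$ on the slab and to $0$ outside its closure. If the asymptotes of $\rho$ at $\pm\infty$ differ, this holds because two units and an affine term approximate a step function. If they agree, then $\rho$ is an affine function plus a multiple of $e^{-z^2/2}$, and we use $e^{M^2(1-z^2)/2}$ with $M\to\infty$.

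Along a subsequence, $K_n\ge16\gamma n/\log n$ for some $\gamma\in(0,1)$. Put $\omega=(\log n)/(2n)$, $\varpi=(1-\omega/2)^n\sim n^{-1/4}$ and $D=\lfloor\gamma/\varpi\rfloor$. Consider the slabs

$$i\omega<x_2-\frac{j}{4D}x_1<(i+1)\omega,\qquad0\le i<\frac1{2\omega},\quad1\le j\le D.$$

Each has probability $\omega$, and any two overlap in probability at most $4D\omega^2=o(1/n)$. Call a slab *pure* if it contains no observation with label 0. One slab is pure with probability $\varpi$, and two distinct slabs are both pure with probability $(1+o(1))\varpi^2$. The expected number of pure slabs tends to infinity and is eventually at most $K_n/8$. By Chebyshev's inequality, there are at most $K_n/4$ of them with probability tending to one.

Almost every point of the cube with $1/4<x_2<1/2$ lies in $D$ slabs. By Bonferroni's inequality, it lies in a pure one with probability at least $\gamma/3$ for large $n$. The union of the pure slabs thus has expected volume at least $\gamma/12$.

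When there are at most $K_n/4$ pure slabs, choose $\hat d_n$ to approximate 1 on their union and $1/2$ elsewhere, closely enough that $J_n[\hat d_n]\le\log2+1/n$ and the $L^1(P)$ error is at most $1/n$. Otherwise, and off the subsequence, take $\hat d_n=1/2$. Since $d^*=1/2$, this sequence fits but is inconsistent. ∎

**Remark** The dependence on dimension in the sample size required by Theorem 1 is also optimal up to logarithms. As in Baum (1988), a thin slab isolates any $m$ points of a sample in general position. With $K\ge4\lceil n/m\rceil$ units, every labelling can therefore be fitted, and the Rademacher complexity equals $1/2$.

## 4 | MIXTURES OF EXPONENTIAL FAMILIES

Let $f(x)$ be a vector with $L$ entries, each a sum of distinct monomials of degree at most two. This includes the sufficient statistics of isotropic and general Gaussian families. With $W=K(L+1)+m$, we consider two further classes. The first consists of the radial basis networks

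$$d(x)=\sigma\Big(\sum_{k=1}^Kc_ke^{\phi_k^\top f(x)}\Big).$$

The second has the form studied by Matsuda and Hyvärinen (2019) and Christensen (n.d.), where both densities are non-normalised mixtures with a common unknown base measure:

$$d(x)=\sum_{k\le K'}c_ke^{\phi_k^\top f(x)}\Big/\sum_{k\le K}c_ke^{\phi_k^\top f(x)},\qquad1\le K'<K.$$

We allow weights of either sign and require only that the two mixtures be positive functions.

These classes and the ELU admit a shorter argument, because exponentials become monomials on a grid. That observation is due to Bartlett and Williamson (1996). Lemma 3 lets us use it for continuous inputs.

**Proposition 13** *If $P$ is $\kappa$-regular, then these two classes and the ELU networks satisfy (C1) and (C2) with $V\le CW$, $A=\kappa W$ and $\log B\le CW^4$. Both bounds of Theorem 1 therefore hold for them.*

**Proof** In each case, $d(x)-\sigma(s)$ has the sign of a function $F_s(x)$ obtained by taking logits or clearing the denominator. This function is Pfaffian in the parameters, with a chain of length $K$. For the ELU, this holds once the signs of the $z_k$ have been fixed, which can be done in at most $(CNK)^W$ ways on $N$ inputs. Lemma 6 gives (C2).

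On any line, $F_s$ consists of at most $K+1$ pieces, each a Gaussian sum with at most $K+1$ terms. By Lemma 8, the set $\{F_s>0\}$ has at most $CK^5$ boundary points on the line.

Choose $\delta$ so that $1/\delta=\lceil Cm\kappa K^5/\varepsilon\rceil$, and let $\bar x$ be $x$ with its coordinates rounded down to multiples of $\delta$. Define $\chi(x,s)=1\{F_s(\bar x)>0\}$ if $\|x\|_2\le2\kappa/\varepsilon$, and $\chi(x,s)=0$ otherwise. Round the coordinates one at a time. On each line in the relevant coordinate direction, the set where rounding changes the indicator has length at most $CK^5\delta$. By regularity and Markov's inequality, the rule errs with probability at most $\varepsilon$.

At these grid points, $e^{\phi_k^\top f(\bar x)}$ is a Laurent monomial of degree at most $(\kappa W/\varepsilon)^C$ in the positive variables $e^{\delta^2\phi_{ki}}$. For the ELU, use $e^{\delta w_{ki}}$ and $e^{b_k}$ alongside the original parameters, and again fix the signs of the $z_k$ first. After clearing denominators, Lemma 6(a) gives at most $(\kappa WN/\varepsilon)^{CW}$ patterns on $N$ arguments. Lemma 7 gives (C1), and Proposition 4 gives the two bounds. ∎

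## 5 | DISCUSSION

For the shallow networks considered here, contrastive learning needs neither a compact parameter space nor uniform convergence of the risk. On regular inputs, the sample size required is the number of parameters up to logarithmic factors. In fixed dimension $m\ge2$, the condition $K\log K=o(n)$ characterises when all fitting estimators are consistent for all densities. The necessity statement concerns fitting estimators as a class, and a particular training algorithm may remain consistent at larger widths. We have not addressed the cost of finding a fitting estimator.

Our bounds depend on the input distribution and do not improve the worst-case VC dimension. They also do not cover deeper networks or the logistic activation, for which the Wronskians of Lemma 8 are no longer polynomials times exponentials. Proposition 4, however, applies to any Pfaffian model with polynomial chain length and bounded degrees. For such models, a nearly linear Rademacher bound follows from a nearly linear bound on the covering numbers in (C1).

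## references

Anthony, M. and Bartlett, P. L. (1999) *Neural Network Learning: Theoretical Foundations*. Cambridge University Press.

Barron, A. R. and Cover, T. M. (1991) Minimum complexity density estimation. *IEEE Transactions on Information Theory*, **37**, 1034–1054.

Bartlett, P. L., Harvey, N., Liaw, C. and Mehrabian, A. (2019) Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, **20**(63), 1–17.

Bartlett, P. L. and Williamson, R. C. (1996) The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. *Neural Computation*, **8**, 625–628.

Baum, E. B. (1988) On the capabilities of multilayer perceptrons. *Journal of Complexity*, **4**, 193–215.

Christensen, D. (n.d.) Consistency results for contrastive learning via Rademacher complexity. Manuscript.

D'Inverno, G. A., Bianchini, M. and Scarselli, F. (2024) VC dimension of graph neural networks with Pfaffian activation functions. *arXiv:2401.12362*.

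Goldberg, P. W. and Jerrum, M. R. (1995) Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, **18**, 131–148.

Gutmann, M. U. and Hyvärinen, A. (2012) Noise-contrastive estimation of unnormalized statistical models, with applications to natural image statistics. *Journal of Machine Learning Research*, **13**, 307–361.

Haussler, D. and Welzl, E. (1987) ε-nets and simplex range queries. *Discrete & Computational Geometry*, **2**, 127–151.

Hendrycks, D. and Gimpel, K. (2016) Gaussian error linear units (GELUs). *arXiv:1606.08415*.

Hermans, J., Begy, V. and Louppe, G. (2020) Likelihood-free MCMC with amortized approximate ratio estimators. In *Proceedings of the 37th International Conference on Machine Learning*, 4239–4248.

Hornik, K. (1991) Approximation capabilities of multilayer feedforward networks. *Neural Networks*, **4**, 251–257.

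Karpinski, M. and Macintyre, A. (1997) Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. *Journal of Computer and System Sciences*, **54**, 169–176.

Khovanskii, A. G. (1991) *Fewnomials*. American Mathematical Society.

Kratsios, A., Cousins, G., Sáez de Ocáriz Borde, H., Kim, B. J. and Brugiapaglia, S. (2026) Every feedforward neural network definable in an o-minimal structure has finite sample complexity. *arXiv:2605.07097*.

Matsuda, T. and Hyvärinen, A. (2019) Estimation of non-normalized mixture models. In *Proceedings of the 22nd International Conference on Artificial Intelligence and Statistics*, 2555–2563.

Nazarov, F. L. (1994) Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. *St. Petersburg Mathematical Journal*, **5**, 663–717.

Pólya, G. (1922) On the mean-value theorem corresponding to a given linear homogeneous differential equation. *Transactions of the American Mathematical Society*, **24**, 312–324.

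Riou-Durand, L. and Chopin, N. (2018) Noise contrastive estimation: asymptotics, comparison with MC-MLE. *arXiv:1801.10381*.

Shalev-Shwartz, S. and Ben-David, S. (2014) *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Telgarsky, M., Dudík, M. and Schapire, R. (2015) Convex risk minimization and conditional probability estimation. *arXiv:1506.04513*.

Usvyatsov, A. (2019) On sample complexity of neural networks. *arXiv:1910.11080*.

Voorhoeve, M. and van der Poorten, A. J. (1975) Wronskian determinants and the zeros of certain functions. *Indagationes Mathematicae*, **37**, 417–424.

Warren, H. E. (1968) Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, **133**, 167–178.
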